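# Sharp continuous dependence for integro-differential sweeping processes of Volterra type

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a Volterra sweeping process driven by a translated set $C+z(t)$. Under a common bound on $\dot z$, its solution is known to depend on $z$, in the uniform norm, with Hölder exponent $1/2$. We show that for convex sets this exponent is optimal in dimension three, whereas in the plane the optimal exponent is $2/3$. We also find the optimal exponent for prox-regular sets of class $C^{1,\alpha}$ in every dimension, and we characterize the exponents of each planar prox-regular set with Lipschitz boundary. As an application, we obtain the exact worst-case order of the catching-up algorithm.

## 1. Introduction

Let $C$ be a uniformly prox-regular subset of a separable real Hilbert space $\mathcal H$, and let $I=[0,T]$. We consider the integro-differential sweeping process

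$$
\begin{cases}
\dot x(t)\in -N_{C+z(t)}(x(t))+f(t,x(t))+\displaystyle\int_0^t g(t,s,x(s))\,ds & \text{a.e. } t\in I,\\
x(0)=x_0\in C+z(0).
\end{cases}\tag{SP}
$$

For $f=g=0$ this is Moreau's sweeping process [11] for a translated set, also called the play operator [9]. The integral term originates in [3]. Well-posedness was established in [4, 2, 15], and further developments can be found in [7, 8].

Vilches [15, Theorems 5.1 and 5.2] estimates the dependence of the solution on $(x_0,z,f,g)$ when $|\dot z|$ is bounded by a fixed integrable function. For fixed $z$ the dependence is Lipschitz. A perturbation of $z$, however, enters through $\|z_1-z_2\|_\infty^{1/2}$. The same square root occurs in the estimates of Moreau [11] and Tanaka [14], and in the order $1/2$ of time-stepping schemes [11, 1].

Better estimates are known in two situations. For polyhedra, the play operator is Lipschitz in the uniform norm [6, 9]. For convex sets of class $C^{1,1}$, it is locally Lipschitz in $W^{1,1}$ [5, 10]. The latter result requires $\dot z_1-\dot z_2$ to be small in $L^1$, so it does not cover rapid oscillations or give a rate for the sampling of a Lipschitz input. The approximation of inputs of the play operator is also studied in [12].

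We ask whether the square root is necessary, and what should replace it when it is not. The answer depends on the dimension and on the boundary. Each entry below is the largest exponent valid for all sets of the class, and is sharp for one explicit set.

| Class of uniformly prox-regular sets | $\dim\mathcal H=2$ | $\dim \mathcal H\ge3$ |
|---|---|---|
| all | $1/2$ | $1/2$ |
| convex with nonempty interior | $2/3$ | $1/2$ |
| $C^{1,\alpha}$, $0<\alpha\le 1/2$ | $2/3$ | $\frac{1+2\alpha}{2+2\alpha}$ |
| $C^{1,\alpha}$, $1/2\le\alpha\le1$ | $\frac1{2-\alpha}$ | $\frac1{2-\alpha}$ |

In the plane we decide the question for each individual set with Lipschitz boundary. In particular, the dependence is Lipschitz exactly when the boundary is piecewise $C^{1,1}$. To our knowledge, the exponents strictly between $1/2$ and $1$ and the planar characterization are new even for convex sets with $f=g=0$.

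The upper bounds come from subtracting a truncated normal component from the energy $|x_1-x_2|^2$. This is a scale-dependent relative of the Lyapunov functions with flat faces of Dupuis and Ishii [6]. The lower bounds accumulate many small alternating reactions, as in the classical example for a disc with inputs of unbounded variation [9, Chapter I]. Here the variation has to stay bounded, and this constraint determines the exponents.

Section 2 collects preliminaries. Sections 3 and 4 treat smooth sets and planar sets, respectively. Section 5 proves optimality, and Section 6 applies the results to the catching-up algorithm.

## 2. Mathematical Preliminaries

We write $|\cdot|$ for the norm, $\mathbb B$ for the closed unit ball and $N_C$ for the proximal normal cone. Throughout, $C$ is nonempty, closed and $\rho$-uniformly prox-regular, that is,

$$\langle\nu,y'-y\rangle\le\frac{|\nu|}{2\rho}|y'-y|^2\quad\text{for all } y,y'\in C,\ \nu\in N_C(y).\tag{2.1}$$

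At distance less than $\rho/2$ from $C$, the projection onto $C$ is single-valued and $2$-Lipschitz. At such points outside $C$, the gradient of the distance function is a unit normal at the projection [13]. In finite dimension, every boundary point has a nonzero normal.

**Assumptions on the data.** As in [15], let $R,\beta,\sigma,\kappa_r,\mu_r$ $(r>0)$ be nonnegative integrable functions. We assume the following.

- The input $z$ is absolutely continuous, and $|\dot z|\le R$ a.e.
- The map $f$ is measurable in $t$, is $\kappa_r(t)$-Lipschitz in $x\in r\mathbb B$, and satisfies $|f(t,x)|\le\beta(t)(1+|x|)$.
- The map $g$ is measurable in $(t,s)$, is $\mu_r(t)$-Lipschitz in $x\in r\mathbb B$, and satisfies $|g(t,s,x)|\le\sigma(t,s)(1+|x|)$.

A *class of data* consists of all $(x_0,z,f,g)$ that satisfy these assumptions with the same functions and with a common bound on $|x_0|+|z(0)|$.

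**Proposition 2.1** ([2], [15, Theorem 4.1]). *Problem (SP) has a unique absolutely continuous solution. Set $y=x-z$ and $h(t)=f(t,x(t))+\int_0^tg(t,s,x(s))ds$. For each class of data there are $r_0>0$ and $m\in L^1(I)$ such that $|x|,|y|\le r_0$ on $I$ and $|\dot x|+|\dot z|+|h|\le m$ a.e.*

For two sets of data in a class, let

$$\Delta:=\int_0^T\Big(\sup_{r_0\mathbb B}|f_1-f_2|(t,\cdot)+\int_0^t\sup_{r_0\mathbb B}|g_1-g_2|(t,s,\cdot)\,ds\Big)dt .$$

**Definition 2.1.** An exponent $\theta\in\,]0,1]$ is *admissible* for $C$ if, for every class of data, there is $K$ such that any two solutions satisfy

$$\|x_1-x_2\|_\infty\le K\big(|x_0^1-x_0^2|+\Delta+\|z_1-z_2\|_\infty^{\theta}\big).\tag{2.2}$$

In what follows, we fix a class of data and two solutions with $\|z_1-z_2\|_\infty\le\eta$, where $0<\eta\le1$. We put

$$\xi:=x_1-x_2,\qquad w:=z_1-z_2,\qquad \nu_i:=h_i-\dot x_i\in N_C(y_i),$$

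$$e:=|h_1-h_2|,\qquad \mathcal E:=m|\xi|^2+(|\xi|+\eta)e .$$

Thus $y_1-y_2=\xi-w$, $|\dot y_i|,|\nu_i|\le m$ and $|\dot\xi|\le2m$. The letter $K$ and the symbol $O(\cdot)$ refer to constants that depend neither on $\eta$ nor on the two solutions. By (2.1),

$$\langle\nu_1,\xi\rangle\ge-K|\nu_1|(\eta+|\xi|^2),\qquad -\langle\nu_2,\xi\rangle\ge-K|\nu_2|(\eta+|\xi|^2),\tag{2.3}$$

and therefore

$$\tfrac{d}{dt}|\xi|^2\le K(m\eta+\mathcal E).\tag{2.4}$$

**Lemma 2.1.** *Suppose that for each class of data there are $K$ and $\eta_0\in\,]0,1]$ such that, whenever $\eta\le\eta_0$,*

$$|\xi(t)|^2\le|\xi(0)|^2+K\eta^{2\theta}+K\int_0^t\mathcal E\quad\text{for all }t\in I.\tag{2.5}$$

*Then $\theta$ is admissible.*

*Proof.* Let $W(t):=\eta^\theta+\max_{[0,t]}|\xi|$. We have $e\le d+(\kappa_{r_0}+T\mu_{r_0})W$, where $d$ is the integrand defining $\Delta$. Hence

$$W(t)^2\le K\Big(|\xi(0)|^2+\eta^{2\theta}+\Delta W(t)+\int_0^t(m+\kappa_{r_0}+T\mu_{r_0})W^2\Big).$$

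Young's and Gronwall's inequalities give $W(T)\le K(|\xi(0)|+\Delta+\eta^\theta)$. Take $\eta=\|w\|_\infty$, or let $\eta\to0$ if $w=0$. If $\|w\|_\infty>\eta_0$, then (2.2) follows from $|\xi|\le2r_0$. ∎

In particular, (2.4) shows that $1/2$ is always admissible.

## 3. Continuous dependence for sets of class $C^{1,\alpha}$

Given $0<\alpha\le1$, we consider the following assumption.

$(\mathcal H_\alpha)$ $C=\{\varphi\le0\}$ with $\varphi\in C^1(\mathcal H)$. On each ball, $\nabla\varphi$ is $\alpha$-Hölder, $\varphi+\kappa|\cdot|^2$ is convex for some $\kappa\geq 0$, and $|\nabla\varphi|\ge c_0$ on $\{\varphi=0\}$ for some $c_0>0$.

In $\mathbb R^d$, every uniformly prox-regular set that is locally the epigraph of a $C^{1,\alpha}$ function satisfies $(\mathcal H_\alpha)$. Indeed, the local defining functions are semiconvex by (2.1), and a smooth partition of unity glues them together.

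We take the constants on $(r_0+1)\mathbb B$, and let $L$ be a Lipschitz constant of $\varphi$ on that ball. Put $n_i:=\nabla\varphi(y_i)$. Then $\nu_i=\lambda_in_i$ with $0\le\lambda_i\le Km$ and $\lambda_i\varphi(y_i)=0$.

**Lemma 3.1** (Corrected energy inequality). *Assume $(\mathcal H_\alpha)$ and set $G:=|n_1-n_2|+\eta^\alpha$. For all $t_1\le t_2$,*

$$|\xi(t_2)|^2\le|\xi(t_1)|^2+K\eta^2+K\int_{t_1}^{t_2}(\eta mG+\mathcal E).$$

*Proof.* Let $u:=\varphi(y_1)-\varphi(y_1-\xi)$. Note that $y_1-\xi=y_2-w$ and $y_2+\xi=y_1+w$. Semiconvexity gives

$$\langle n_1,\xi\rangle\ge u-\kappa|\xi|^2,\qquad \langle n_2,\xi\rangle\le\varphi(y_1+w)-\varphi(y_2)+\kappa|\xi|^2 .$$

Moreover,

$$\varphi(y_1+w)-\varphi(y_2)-u=\langle n_1-n_2,w\rangle+O(\eta^{1+\alpha})=O(\eta G).$$

Consequently,

$$\tfrac12\tfrac d{dt}|\xi|^2\le-(\lambda_1-\lambda_2)u+K(\eta mG+\mathcal E).\tag{3.1}$$

We have $|u-\varphi(y_1)+\varphi(y_2)|\le L\eta$. So $\lambda_1>0$ implies $u\ge-L\eta$, and $\lambda_2>0$ implies $u\le L\eta$. Hence

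$$(\lambda_1-\lambda_2)u\ge0\quad\text{when }|u|\ge2L\eta.\tag{3.2}$$

Let $\bar n:=\nabla\varphi(y_2-w)$ and $c:=\max\{|n_1|^2,c_0^2\}$. Then $|\bar n-n_i|\le KG$, and $|n_i|^2=c+O(G)$ whenever $\lambda_i>0$. Thus

$$\dot u=\langle n_1-\bar n,\dot y_1\rangle+\langle\bar n,\dot\xi\rangle=-(\lambda_1-\lambda_2)c+O(mG+e).\tag{3.3}$$

Divide $[t_1,t_2]$ into intervals on which $\int m=\eta$, the last one possibly having a smaller integral. On each of them, let $\bar c$ be the value of $c$ at the left endpoint, so that $|c-\bar c|\le K\eta^\alpha\le KG$. Define

$$Q:=\frac{\min\{u^2,4L^2\eta^2\}}{2\bar c}.$$

Where $|u|<2L\eta$, (3.3) gives $\dot Q=-(\lambda_1-\lambda_2)u+O(\eta mG+\eta e)$. Almost everywhere else, $\dot Q=0$. By (3.1) and (3.2), on each interval,

$$\tfrac d{dt}\big(\tfrac12|\xi|^2-Q\big)\le K(\eta mG+\mathcal E).$$

The function $Q$ has at most $\eta^{-1}\int_{t_1}^{t_2}m$ jumps, each of size at most $K\eta^{2+\alpha}$. Their sum is at most $K\int_{t_1}^{t_2}\eta mG$. Since $0\le Q\le K\eta^2$, the lemma follows. ∎

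When the two normals are far apart, no correction is needed.

**Lemma 3.2.** *Assume $(\mathcal H_\alpha)$ and set $\ell:=\eta^{1/(1+\alpha)}$. There is a constant $M>0$ such that $\frac d{dt}|\xi|^2\le K\mathcal E$ a.e. on the set $\{|n_1-n_2|\ge M\ell^\alpha\}$.*

*Proof.* Suppose $\lambda_1>0$, so that $\varphi(y_1)=0\ge\varphi(y_2)$. With $v:=\ell(n_1-n_2)/|n_1-n_2|$,

$$\langle n_1,y_2+v-y_1\rangle-\kappa|y_2+v-y_1|^2\le\varphi(y_2+v)\le\langle n_2,v\rangle+K\ell^{1+\alpha}.$$

Since $\ell^2\le\ell^{1+\alpha}=\eta$ and $|w|\le\eta$, we obtain

$$\langle n_1,\xi\rangle\ge\ell|n_1-n_2|-K\eta-K|\xi|^2\ge(M-K)\eta-K|\xi|^2,$$

with $K$ independent of $M$. The same bound holds for $-\langle n_2,\xi\rangle$ when $\lambda_2>0$. Take $M\ge K$. ∎

For $0\le\alpha\le1$, define

$$\theta_\alpha:=\frac{1+2\alpha}{2+2\alpha}\ \text{ if }\alpha\le\tfrac12,\qquad \theta_\alpha:=\frac1{2-\alpha}\ \text{ if }\alpha\ge\tfrac12 .$$

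**Theorem 3.1.** *If $(\mathcal H_\alpha)$ holds, then $\theta_\alpha$ is admissible for $C$.*

*Proof.* We verify (2.5). Let $\alpha\ge1/2$. By Young's inequality and the bound $(1+\alpha)(2-\alpha)\ge2$,

$$\eta G\le K(\eta|\xi|^\alpha+\eta^{1+\alpha})\le K(|\xi|^2+\eta^{2/(2-\alpha)}).$$

Lemma 3.1 then gives (2.5).

Let $\alpha<1/2$ and $\ell=\eta^{1/(1+\alpha)}$. Divide $[0,t]$ into at most $K/\ell$ intervals on which $\int m\le\ell$. On each of them, $|n_1-n_2|$ oscillates by at most $K\ell^\alpha$. Hence either Lemma 3.2 applies throughout the interval, or Lemma 3.1 applies with $G\le K\ell^\alpha$. Summing,

$$|\xi(t)|^2\le|\xi(0)|^2+K\eta^2/\ell+K\eta\ell^\alpha+K\int_0^t\mathcal E .$$

Finally, $\eta^2/\ell=\eta\ell^\alpha=\eta^{2\theta_\alpha}$. ∎

## 4. Continuous dependence in the plane

In this section $C\subset\mathbb R^2$ has *Lipschitz boundary*. This means that near each boundary point, in suitable orthonormal coordinates, $C$ is the epigraph of a Lipschitz function. Every closed convex set with nonempty interior has this property.

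For $y\in\partial C$, let $\omega(y,r)$ be the diameter of the set of all unit normals to $C$ at points of $\partial C\cap(y+r\mathbb B)$. For $2/3\le\theta\le1$, consider the following condition.

$(\mathcal G_\theta)$ For each bounded part of $\partial C$ there is $c>0$ such that, for all $y$ in that part and all $0<r\le c$,

$$\omega(y,2r)\le c\,r^{1/\theta-1}\quad\Longrightarrow\quad\omega(y,r)\le c^{-1}r^{2-1/\theta}.$$

Condition $(\mathcal G_{2/3})$ always holds, with $c=1$.

**Theorem 4.1.** *Let $C\subset\mathbb R^2$ be uniformly prox-regular with Lipschitz boundary, and let $2/3\le\theta\le1$. Then $\theta$ is admissible for $C$ if and only if $(\mathcal G_\theta)$ holds. In particular, $2/3$ is always admissible.*

Necessity is proved in Section 5.

*Proof of sufficiency.* Put

$$\alpha:=2-1/\theta,\qquad \ell:=A\eta^\theta,\qquad \epsilon:=\eta/\ell=A^{-1/\theta}\ell^{1-\alpha}.$$

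The large constant $A\ge1$ is chosen after the constants $K_0,M,M_1,M_2$ below, and $\eta_0$ is chosen small after $A$. Note that $\eta\le\ell/A$ and $\eta\le\ell^{2-\alpha}$.

*Reduction to a chart.* By compactness, there are $L\ge1$, $d_0>0$ and finitely many rectangles $\{|p|<d,\ |q|<2Ld\}$, with $d\le1$ and each in its own coordinates, having two properties. In each rectangle, $C$ is the epigraph of an $L$-Lipschitz function $\psi$ with $\psi(0)=0$. Each disc of radius $d_0$ centered on $\partial C\cap r_0\mathbb B$ lies in one of the rectangles. Let $c$ be the constant of $(\mathcal G_\theta)$ for the part of $\partial C$ that they cover.

The nonzero normals at $(p,\psi(p))$ are the positive multiples of the vectors $(s,-1)$, with $s$ in a nonempty set $\partial\psi(p)\subset[-L,L]$. By (2.1), there is $\kappa\ge0$ with

$$\psi(p')\ge\psi(p)+s(p'-p)-\kappa(p'-p)^2\quad\text{for all }s\in\partial\psi(p).\tag{4.1}$$

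So $\psi+\kappa p^2$ is convex, and $p\mapsto\partial\psi(p)+2\kappa p$ is monotone.

Fix an integer $k>2(1+L)$ and let $N:=6(k+2)(1+L)+1$. It suffices to prove

$$|\xi(t_2)|^2\le|\xi(t_1)|^2+K\eta^2+K\int_{t_1}^{t_2}\mathcal E\quad\text{whenever }|\xi|\ge N\ell\text{ on }[t_1,t_2].\tag{4.2}$$

Indeed, if $|\xi(t)|>N\ell$, then (2.5) follows by taking for $t_1$ the last earlier time at which $|\xi|\le N\ell$, or $0$ if there is none.

After splitting into a bounded number of intervals, we may assume $\int_{t_1}^{t_2}m\le d_0/8$. If neither $y_i$ touches $\partial C$, then (4.2) is immediate. If $|\xi|^2\ge\eta$ throughout, it follows from (2.4). Otherwise, for small $\eta$, both $y_i$ stay in a disc of radius $d_0/2$ centered on $\partial C\cap r_0\mathbb B$, and we can work in a single rectangle.

Write $y_i=(p_i,q_i)$, $\xi=(a,b)$ and $\nu_i=\lambda_i(s_i,-1)$. Call $i$ *active* when $\lambda_i>0$, in which case $q_i=\psi(p_i)$ and $s_i\in\partial\psi(p_i)$. For inactive $i$, set $s_i=0$. With $D_1:=s_1a-b$ and $D_2:=b-s_2a$,

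$$\tfrac12\tfrac d{dt}|\xi|^2\le-\lambda_1D_1-\lambda_2D_2+|\xi|e.\tag{4.3}$$

Choose $\tau_j\in\partial\psi(j\ell)$ and put $\hat\tau_j:=\tau_j+2\kappa j\ell$, which is nondecreasing in $j$. We follow the midpoint $\bar p:=(p_1+p_2)/2$ by an integer-valued step function $j(t)$. Initially, $j\ell$ is a grid point nearest to $\bar p$. Afterwards, $j$ changes to $j\pm1$ when $\bar p$ reaches $(j\pm1)\ell$. Thus $|\bar p-j\ell|\le\ell$, and $\int m\ge\ell$ between consecutive jumps. Set $u:=b-\tau_{j(t)}a$.

**Claim 1.** *There is $K_0>0$, depending only on $L$ and $\kappa$, with the following property. If $6(k+2)\ell\le|a|\le\sqrt\eta$ and $i$ is active, then, for $j=j(t)$,*

$$|u|+|a|(\hat\tau_{j+k}-\hat\tau_{j-k})\le8D_i+K_0\eta.\tag{4.4}$$

*Proof of Claim 1.* By exchanging the solutions and reflecting $p\mapsto-p$, we may assume $a>0$ and $i=1$. Let $p_*:=j\ell$. Both $p_1-p_*$ and $p_*-p_2$ are within $2\ell$ of $a/2$. Hence

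$$p_1-p_*\le\tfrac23a,\qquad p_1-(j+k)\ell\ge\tfrac13a,\qquad (j-k)\ell-p_2\ge\tfrac13a .$$

By (4.1), the function

$$\tilde\psi(p):=\psi(p)-\psi(p_*)-\tau_j(p-p_*)+\kappa(p-p_*)^2$$

is convex and nonnegative, and it vanishes at $p_*$. From $q_1=\psi(p_1)$, $q_2\ge\psi(p_2)$, $|w|\le\eta$ and $a^2\le\eta$, we get

$$u\le\tilde\psi(p_1)-\tilde\psi(p_2)+K\eta .$$

The number $s_1-\tau_j+2\kappa(p_1-p_*)$ is a subgradient of $\tilde\psi$ at $p_1$, so it is at least $3\tilde\psi(p_1)/(2a)$. Therefore

$$D_1=(s_1-\tau_j)a-u\ge\tfrac32\tilde\psi(p_1)-u-K\eta\ge\tfrac12\tilde\psi(p_1)+\tilde\psi(p_2)-K\eta .$$

These inequalities give $|u|\le2D_1+K\eta$. Finally, $\hat\tau_{j\pm k}-\hat\tau_j$ is a subgradient of $\tilde\psi$ at $(j\pm k)\ell$. Hence

$$a(\hat\tau_{j+k}-\hat\tau_{j-k})\le3\tilde\psi(p_1)+3\tilde\psi(p_2)\le6D_1+K\eta ,$$

which proves Claim 1.

*The corrected energy.* Set

$$M:=K_0\sqrt{1+L^2},\qquad M_1:=8M+K_0,\qquad M_2:=M_1+2K_0\sqrt{1+(L+4\kappa)^2}.$$

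Call an index $j$ in the range of $j(\cdot)$ *flat* if $\hat\tau_{j+k}-\hat\tau_{j-k}\le M_1\epsilon$. List the flat indices in increasing order, and cut the list between consecutive terms $j'<j''$ whenever $\hat\tau_{j''}-\hat\tau_{j'}>M_2\epsilon$. The integer intervals spanned by the resulting groups are called *blocks*.

For a block $B$, let $\pi_B(j)$ be the element of $B$ nearest to $j$. Define

$$S_j:=\{\hat\tau_{\pi_B(j)}-2\kappa j\ell:\ B\text{ is a block}\}\subset[-L-4\kappa,\,L+4\kappa].$$

If $j$ is flat, then $\tau_j\in S_j$, and every other element of $S_j$ differs from $\tau_j$ by more than $M_2\epsilon$.

Let $\Lambda_s$ be the line spanned by $(1,s)$, so that $\operatorname{dist}(\xi,\Lambda_s)=|b-sa|/\sqrt{1+s^2}$. Define

$$Q:=\tfrac12\Big(\min\big\{K_0\eta,\ \min_{s\in S_{j(t)}}\operatorname{dist}(\xi,\Lambda_s)\big\}\Big)^2,\qquad\Phi:=\tfrac12|\xi|^2-Q,$$

with the convention $\min\emptyset=+\infty$.

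**Claim 2.** *Between the jumps of $j(\cdot)$, we have $\dot\Phi\le K\mathcal E$ a.e.*

*Proof of Claim 2.* We always have

$$|\dot Q|\le K_0\eta|\dot\xi|\le M\eta(\lambda_1+\lambda_2)+K_0\eta e .$$

If $|\xi|^2>\eta$, the claim follows from (2.4). If $D_i>M\eta$ for every active $i$, it follows from (4.3).

In the remaining case, $|\xi|^2\le\eta$, and by (2.3) some active $i$ satisfies $-K\eta\le D_i\le M\eta$. For large $A$ this gives $|b|\le L|a|+\ell$. Since $|\xi|\ge N\ell$, we obtain $|a|\ge6(k+2)\ell$. Claim 1 now shows that $j=j(t)$ is flat and that $|u|\le M_1\eta$.

For $s\in S_j\setminus\{\tau_j\}$ we then have $|b-sa|\ge(M_2-M_1)\eta$, so $\operatorname{dist}(\xi,\Lambda_s)\ge2K_0\eta$. Thus, near the time under consideration, only the line $\Lambda_{\tau_j}$ contributes to $Q$.

Suppose first that $\operatorname{dist}(\xi,\Lambda_{\tau_j})\ge K_0\eta$. Then $Q$ is maximal, so $\dot Q=0$ a.e. Also $|u|\ge K_0\eta$, so (4.4) gives $D_i\ge0$ for every active $i$. We conclude by (4.3).

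Otherwise, near that time,

$$\Phi=\frac{\langle\xi,v\rangle^2}{2|v|^2},\qquad v:=(1,\tau_j).$$

Assume $a>0$, by symmetry. For $A\ge M_1$ we have $|u|\le a$, so $\langle\xi,v\rangle=(1+\tau_j^2)a+\tau_ju\ge0$. Since $p_2<j\ell<p_1$, monotonicity gives

$$\langle\dot\xi,v\rangle\le-\lambda_1(s_1-\tau_j)-\lambda_2(\tau_j-s_2)+|v|e\le K(ma+e).$$

Hence $\dot\Phi\le K\mathcal E$, which proves Claim 2.

**Claim 3.** *The absolute values of the jumps of $Q$ have sum at most $K\eta^2+K\int_{t_1}^{t_2}m|\xi|^2$.*

*Proof of Claim 3.* Consider a jump between $j$ and $j+1$. If a block $B$ does not contain both indices, then $\pi_B(j)=\pi_B(j+1)$, and the corresponding element of $S_j$ moves by $2\kappa\ell$.

If $B$ contains both, that element moves between $\tau_j$ and $\tau_{j+1}$. Choose consecutive flat indices $j'\le j<j''$ in $B$. Then

$$\hat\tau_{j+k}-\hat\tau_{j-k}\le\hat\tau_{j''+k}-\hat\tau_{j'-k}\le(2M_1+M_2)\epsilon .$$

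Let $y:=(j\ell,\psi(j\ell))$ and $r:=(1+L)\ell$, so that $2r<k\ell$. The map $s\mapsto(s,-1)/\sqrt{1+s^2}$ is $1$-Lipschitz, and it is bi-Lipschitz on $[-L,L]$. By monotonicity,

$$\omega(y,2r)\le(2M_1+M_2)A^{-1/\theta}\ell^{1-\alpha}+4\kappa k\ell\le c\,r^{1-\alpha}$$

for $A$ large and $\eta$ small. The point $((j+1)\ell,\psi((j+1)\ell))$ lies in $y+r\mathbb B$, so $(\mathcal G_\theta)$ yields $|\tau_{j+1}-\tau_j|\le K\ell^\alpha$.

In both cases, the elements of $S_j$ move by at most $K\ell^\alpha$. Since $s\mapsto\operatorname{dist}(\xi,\Lambda_s)$ is $|\xi|$-Lipschitz, a jump of $Q$ at time $t$ has size at most

$$K\eta\ell^\alpha|\xi(t)|\le K\ell^2|\xi(t)|\le K\ell|\xi(t)|^2 .$$

Each jump time $t$ other than the first is the right endpoint of an interval on which $\int m=\ell$, and these intervals do not overlap. On such an interval, $|\xi|\ge|\xi(t)|-2\ell\ge|\xi(t)|/2$. So the jump is bounded by $K\int m|\xi|^2$ over that interval. The first jump is at most $K\eta^2$. This proves Claim 3.

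Since $0\le Q\le K\eta^2$, Claims 2 and 3 give (4.2). ∎

We say that $\partial C$ is *piecewise $C^{1,1}$* if each of its points is the center of a chart in which $\psi'$ is Lipschitz on either side of $0$.

**Corollary 4.1.** *Let $C\subset\mathbb R^2$ be uniformly prox-regular with Lipschitz boundary. The exponent $1$ is admissible if and only if $\partial C$ is piecewise $C^{1,1}$.*

*Proof.* Condition $(\mathcal G_1)$ says that $\omega(y,2r)\le c$ implies $\omega(y,r)\le r/c$.

Assume it holds, and take a chart centered at a boundary point. By monotonicity, the slopes have one-sided limits at $0$. Hence the unit normals vary by at most $c$ over some interval $]0,d'[$. At each boundary point $y$ over this interval, $\omega(y,r)\le r/c$ for all small $r$. So $\psi'$ exists there and its pointwise Lipschitz constants are uniformly bounded, which makes it Lipschitz on $]0,d'[$. The other side is treated in the same way.

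Conversely, let $\partial C$ be piecewise $C^{1,1}$. Cover a bounded part of it by finitely many small charts. In each of them, either $\psi'$ is Lipschitz, or the normals on opposite sides of $0$ differ by a fixed amount. For small $c$, a disc with $r\le c$ and $\omega(y,2r)\le c$ therefore meets only one $C^{1,1}$ arc. It follows that $\omega(y,r)\le Kr$. ∎

## 5. Optimality of the exponents

In this section $f=g=0$ and $x_0=0$. We prescribe $x_i$ and $y_i$, and then define $z_i:=x_i-y_i$. Two kinds of motion produce solutions of (SP):

- $x_i$ is at rest and $y_i$ moves in $C$;
- $y_i$ is at rest and $x_i$ moves in a direction of $-N_C(y_i)$.

A finite sequence of such motions, run at constant speed, gives inputs whose Lipschitz constants are controlled by the total length.

Write $\mathcal H=E\times\mathbb R$ and fix a unit vector $\mathbf e\in E$. Suppose that $P\subset E$ is convex, $\psi:P\to[0,\eta]$, and

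$$\{(p,q):p\in P,\ \psi(p)\le q\le\eta\}\subset C .$$

A *slope at $p$* is a vector $s\in E$ with $|s|\le2$ and $(s,-1)\in N_C(p,\psi(p))$.

**Lemma 5.1.** *Let $p\in P$, $r>0$, $\ell\le1$ and $0<\eta\le\Gamma\ell$. Assume that for each $a\in[0,r/2]$ there are $p_\pm\in P$ such that:*

- *$|p_\pm-p|\le\Gamma\ell$, and the points $p-a\mathbf e$ and $p_\pm-a\mathbf e$ belong to $P$;*
- *there are slopes $s$ at $p$ and $s_\pm$ at $p_\pm-a\mathbf e$ with $s_++s_--2s=\delta\mathbf e$ and $\delta\eta\ge r\ell$.*

*Then there are $K$-Lipschitz inputs $z_1,z_2$, equal to $-(p,\eta)$ at time $0$ and equal to each other at time $T$, such that*

$$\|z_1-z_2\|_\infty\le K\eta,\qquad|x_1(T)-x_2(T)|=r/2 .$$

*The constant $K$ depends only on $\Gamma$ and $T$.*

*Proof.* A *stroke* on solution $i$, at a point $p'$ with slope $s'$, consists of three motions. Lower $y_i$ from $(p',\eta)$ to $(p',\psi(p'))$, displace $x_i$ by $\eta(-s',1)$, and raise $y_i$ back. The other solution stays at rest.

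A *cycle* starts from $\xi=(a\mathbf e,0)$, $y_1=(p,\eta)$ and $y_2=(p-a\mathbf e,\eta)$, so that $w=0$. It has four steps.

1. Make two strokes on solution 1.
2. Translate $y_1$ and $y_2$ together until $y_1=(p_+,\eta)$, and make a stroke on solution 2. Do the same with $p_-$.
3. Translate back until $y_1=(p,\eta)$. Now $\xi=(a'\mathbf e,0)$ with $a'=a+\delta\eta$.
4. Move $y_2$ to $(p-a'\mathbf e,\eta)$. This motion has length $\delta\eta\le8\eta$.

Throughout the cycle, $w=\xi-(y_1-y_2)=O(\eta)$. The length of the cycle is $O(\ell)$, and $a$ increases by at least $r\ell$.

Start from $a=0$ and repeat. In the last cycle, scale the four displacements by a common factor so as to end at $a=r/2$. There are at most $1+1/\ell$ cycles, so the total length is bounded. ∎

**Theorem 5.1.** *Let $(C,\theta)$ be one of the following pairs.*

(a) *$C=\{q\ge|p|^{1+\alpha}\}\subset\mathbb R^2$ and $\theta=\theta_\alpha$, where $1/2\le\alpha\le1$.*

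(b) *$C=\{q\ge(|p_1|^{2k}+p_2^2)^{(1+\alpha)/2}\}\subset\mathbb R^3$ and $\theta=\theta_\alpha$, where $0\le\alpha\le1/2$ and $k=2/(1+2\alpha)$.*

(c) *$C=\{|q|\le p^2\}\subset\mathbb R^2$ and $\theta=1/2$.*

*There is $K$ such that, for every small $\varepsilon>0$, there exist $K$-Lipschitz inputs $z_1,z_2$ with $|z_i(0)|\le K$, which agree at $0$ and at $T$ and satisfy*

$$\|z_1-z_2\|_\infty\le\varepsilon,\qquad|x_1(T)-x_2(T)|\ge\varepsilon^\theta/K .$$

*The sets in (a) and (b) are convex and satisfy $(\mathcal H_\alpha)$ when $\alpha>0$. The set in (c) is uniformly prox-regular.*

*Proof.* It suffices to obtain $\|z_1-z_2\|_\infty\le Kr^{1/\theta}$ and $|x_1(T)-x_2(T)|\ge r/2$ for all small $r$.

(a) Apply Lemma 5.1 with

$$P=[-\tfrac32r,\tfrac32r],\qquad p=0,\qquad p_\pm=r+a,\qquad \ell=r,\qquad \eta=3r^{2-\alpha}.$$

We have $\psi\le\eta$ on $P$ because $\alpha\ge1/2$, and $\delta=2(1+\alpha)r^\alpha$.

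(b) Here $1\le k\le2$ and $k(1+\alpha)=1/\theta$. Write $\psi=\varrho^{1+\alpha}$, where $\varrho:=(|p_1|^{2k}+p_2^2)^{1/2}$ is convex. For $\alpha>0$, the gradient of $\psi$ is continuous. Off the axes and on bounded sets,

$$|\partial_2\nabla\psi|\le K\varrho^{\alpha-1}\le K|p_2|^{\alpha-1},\qquad|\partial_1\nabla\psi|\le K|p_1|^{k-1}\varrho^{\alpha-1}\le K|p_1|^{\alpha-1}.$$

Integrating along coordinate lines shows that $\nabla\psi$ is locally $\alpha$-Hölder. So $\varphi=\psi-q$ satisfies $(\mathcal H_\alpha)$.

Take $\ell=r^k$, $\mathbf e=(1,0)$ and

$$P=[-2r,0]\times[-256\ell,256\ell],\qquad p=(-r,0),\qquad p_\pm=(-r,\pm256\ell).$$

Let $\eta=\max_P\psi$. This is a constant multiple of $r^{1/\theta}$, with $r^{1/\theta}\le\eta\le K\ell$. The slope at $p$ is $s=-\theta^{-1}r^{1/\theta-1}\mathbf e$. The second components of $s_\pm$ cancel, and their first components have modulus at most

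$$\theta^{-1}(2r)^{2k-1}(256\ell)^{\alpha-1}\le\tfrac12\theta^{-1}r^{1/\theta-1}.$$

Hence $\delta\eta\ge r^{2/\theta-1}=r^{1+k}=r\ell$, and Lemma 5.1 applies.

(c) The normals at $(p,\pm p^2)$ are generated by $(-2p,\pm1)$, and (2.1) holds with $\rho=1/2$. Starting from $(r,0)$, let $y_2$ make round trips through the two points $(r,\pm r^2)$. At each of them, displace $x_2$ by $r^2(2r,\mp1)$. Keep $x_1=0$ and $y_1=(r-a,0)\in C$, where $a$ is the first coordinate of $x_2$.

Then $|w|\le2r^2$. Each round trip has length $O(r^2)$, increases $a$ by $4r^3$, and ends with $w=0$. Make $\lceil r^{-2}\rceil$ round trips. ∎

The examples extend to higher dimensions by taking a product with the orthogonal complement. Together with Theorems 3.1 and 4.1, they establish the table in the Introduction. In particular, the convex sets

$$\{q\ge|p|^{3/2}\}\subset\mathbb R^2\qquad\text{and}\qquad\{q\ge(p_1^4+p_2^2)^{1/2}\}\subset\mathbb R^3$$

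have optimal exponents $2/3$ and $1/2$, respectively. Example (c) shows that Theorem 4.1 fails without a Lipschitz boundary.

*Proof of necessity in Theorem 4.1.* Let $\alpha=2-1/\theta$, and suppose that $(\mathcal G_\theta)$ fails. For arbitrarily small $c$, there are then $r\le c$ and $y$ in a fixed bounded part of $\partial C$ with

$$\omega(y,2r)\le\omega_0:=c\,r^{1-\alpha},\qquad\omega(y,r)>r^\alpha/c .$$

Choose coordinates centered at $y$ in which $(0,-1)$ is a normal at $y$. If $v_2>2\omega_0|v_1|$, then $\langle n,v\rangle<0$ for every unit normal $n$ in the disc $2r\mathbb B$. Inside this disc, a segment of direction $v$ cannot leave $C$, because the distance to $C$ would be decreasing just after the exit.

It follows that, in $P\times[-r,r]$ with $P=[-\frac32r,\frac32r]$, the set $C$ is the epigraph of a $2\omega_0$-Lipschitz function $\psi$ vanishing at $0$. After a vertical translation,

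$$0\le\psi\le\eta:=6\omega_0r=6c\,r^{1/\theta}.$$

Since $\omega(y,r)>r^\alpha/c$, there are slopes $s',s''$ at points $p',p''\in[-r,r]$ with $s''-s'>r^\alpha/c$. Apply Lemma 5.1 with $p=p'$, $p_\pm=p''+a$, $\ell=r$ and $\Gamma=3$. This is possible because $\delta\eta\ge12r^2$. We obtain data in one fixed class such that

$$\|x_1-x_2\|_\infty\ge r/2,\qquad\|z_1-z_2\|_\infty^\theta\le Kc^\theta r .$$

As $c\to0$, this contradicts (2.2). ∎

## 6. The order of the catching-up algorithm

Assume that $R$, $\beta$ and $\sigma$ are constant. Let $t_k=kT/n$, $X_0=x_0$ and

$$X_{k+1}=\operatorname{proj}_{C+z(t_{k+1})}\Big(X_k+\int_{t_k}^{t_{k+1}}H(t)\,dt\Big).$$

Here $H(t):=f(t,\bar X(t))+\int_0^tg(t,s,\bar X(s))ds$, and $\bar X=X_k$ on $[t_k,t_{k+1}[$.

**Theorem 6.1.** (a) *If $\theta$ is admissible for $C$, then for large $n$ the scheme is well defined and*

$$\max_k|X_k-x(t_k)|\le Kn^{-\theta}.$$

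(b) *Let $(C,\theta)$ be as in Theorem 5.1, with $f=g=0$ and $x_0=0$. In a suitable class of Lipschitz inputs and for large $n$, every approximation of $x(T)$ that depends only on $z(t_0),\dots,z(t_n)$ has worst-case error at least $n^{-\theta}/K$.*

*Proof.* (a) Let $Y_k:=X_k-z(t_k)\in C$ and

$$V_k:=X_k+\int_{t_k}^{t_{k+1}}H-X_{k+1}\in N_C(Y_{k+1}).$$

The point being projected is within $\int_{t_k}^{t_{k+1}}(|H|+R)$ of $C+z(t_{k+1})$. By induction and the discrete Gronwall inequality, for large $n$ the scheme is well defined, $X_k$ and $H$ are bounded, and $|V_k|+|Y_{k+1}-Y_k|\le K/n$.

We now realize the iterates as values of an exact solution. On the first half of $[t_k,t_{k+1}]$, let $\tilde y$ be the projection onto $C$ of the uniform motion from $Y_k$ to $Y_{k+1}$, and let $\tilde\nu=0$. On the second half, let $\tilde y=Y_{k+1}$ and $\tilde\nu=2nV_k/T$. Put

$$\tilde x(t):=x_0+\int_0^t(H-\tilde\nu),\qquad\tilde z:=\tilde x-\tilde y .$$

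These functions are $K$-Lipschitz, with $\tilde x(t_k)=X_k$ and $\tilde z(t_k)=z(t_k)$. Hence $\|\tilde z-z\|_\infty+\|\tilde x-\bar X\|_\infty\le K/n$.

Moreover, $\tilde x$ solves (SP) with data $(x_0,\tilde z,f+\zeta,g)$, where

$$\zeta(t):=H(t)-f(t,\tilde x(t))-\int_0^tg(t,s,\tilde x(s))ds .$$

We have $|\zeta|\le K$ and $\int_I|\zeta|\le K/n$. These data and the original ones lie in a class independent of $n$, so (2.2) gives the estimate.

(b) Take $z_1,z_2$ from Theorem 5.1 with $\varepsilon=1/n$. Since $f=g=0$, we may reparametrize time so that both inputs are constant on $]-\infty,T/4]$ and on $[3T/4,T]$. They agree on these intervals.

Let $\chi$ be the piecewise linear function equal to $0$ at the nodes and to $1$ at the midpoints. The input $z_3:=z_1+\chi(z_2-z_1)$ is $K$-Lipschitz. Let $e_n$ denote the worst-case error of the method.

The inputs $z_1$ and $z_3$ have the same samples, so $|x_1(T)-x_3(T)|\le2e_n$. After a delay of $T/(2n)$, the inputs $z_2$ and $z_3$ also have the same samples. This delay does not change the final values of the solutions, so $|x_2(T)-x_3(T)|\le2e_n$. Therefore

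$$4e_n\ge|x_1(T)-x_2(T)|\ge n^{-\theta}/K. \qquad ∎$$

Thus the table in the Introduction also gives the exact worst-case order of the catching-up algorithm. No other method using the same samples of $z$ improves on that order.

## 7. Concluding remarks

We have found the optimal exponent in the dependence of (SP) on the translation $z$, for convex sets and for prox-regular sets of class $C^{1,\alpha}$. The terms $f$ and $g$ enter only through Lemma 2.1, and all the lower bounds hold without them. The exponent is therefore determined by the geometry of $C$.

The results also apply to the integro-differential projected dynamical systems of [15, Section 6], with a convex set $C$ and an additional forcing term $u$ satisfying $|u|\le R$. Let $y$ be the state, and set $z(t)=-\int_0^tu$ and $x=y+z$. This leads to (SP), with $f$ and $g$ evaluated at $x-z$. For a common initial state and any admissible $\theta$, we obtain

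$$\|y_1-y_2\|_\infty\le K\max_{t\in I}\Big|\int_0^t(u_1-u_2)\Big|^\theta ,$$

which is a rate of averaging for rapidly oscillating forces.

Two questions are left open. The first is to find a criterion like $(\mathcal G_\theta)$ for an individual set in dimension three or more. The second is to determine which changes of shape of $C$ in time preserve an exponent larger than $1/2$.
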